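# TESTS, MIXTURES AND THE SPEED OF CONVERGENCE OF POSTERIOR DISTRIBUTIONS IN GENERAL METRICS

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Consider independent observations with a common distribution taken from a family $\{p_t;\ t\in\Theta\}$, and let errors on $t$ be measured by a pseudo-metric $d$. Following Schwartz [1], LeCam [2] bounded the speed of convergence of posterior distributions in terms of one integer $m$, the number of observations needed for a certain test. When $d$ is the Hellinger distance, this idea has grown into a general theory of rates [3], [4], [5]. For real parameters there is a related theory of Donoho and Liu [6]. For other losses, such as the supremum norm, Hoffmann, Rousseau and Schmidt-Hieber [7] showed that the usual argument by tests can give the wrong rate.

This paper shows that tests do determine the speed in general metrics, up to factors of the order of the logarithm of the metric entropy. Say that $m$ observations *resolve* $s$ if they suffice to decide, with error at most $1/8$, among any finite number of subsets of $\Theta$ lying at mutual distances at least $s$. Nothing is asked of the test when $t$ is in none of the subsets. This property is necessary for estimation within $s/2$.

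Our main result is a converse. Suppose that at most $N$ points of $\Theta$ can lie at mutual distances at least $s$. Then $O(m\log\log N)$ observations yield an estimate whose error is $O(s\log\log N)$, uniformly in $t$. For every prior, the posterior probability of larger errors, averaged over that prior, then decreases exponentially. No domination, smoothness, convexity or finiteness of information numbers is assumed.

There are two consequences for dominated families whose entropy $\log N$ grows polynomially in $1/s$. First, the two classical lower bounds, the affinity bound and Fano's inequality (see [8], Chapter 2), together give the minimax exponent for $d$, provided that they are applied to mixtures. Second, that exponent depends on the family only through the Hellinger distances between mixtures *for one observation*, and these need only be known up to constant factors.

In particular, take any class of densities bounded above and away from zero, and any pseudo-metric on it. Sampling and Gaussian white noise then have the same minimax accuracy, up to factors $\log n$ in the error and in the sample size. Here no entropy condition is needed. The equivalence theorem of Nussbaum [9] is more precise, but it requires smoothness above $1/2$, and Brown and Zhang [10] showed that it fails at $1/2$.

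The second section relates resolution to affinities and information. The third contains the main construction. It repeats, with weights learned from the data, a random partition due to Calinescu, Karloff and Rabani [11]. The ratio of masses of balls that appears there is familiar from Mendel and Naor [12], and a similar iterated logarithm occurs in Indyk's work on near neighbors [13]. The fourth section gives the main theorem, and the fifth applies it to the comparison of two families.

**II. Tests between separated sets.** Let $P_{t,n}$ be the product of $n$ copies of $p_t$. For a probability measure $\nu$ with finite support, put $P_{\nu,n}=\int P_{t,n}\,\nu(dt)$ and $p_\nu=P_{\nu,1}$. Write
$$h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \rho(P,Q)=\int\sqrt{dP\,dQ}.$$
Tests and estimates may be randomized. Estimates take their values in $\Theta$ and are Borel measurable for $d$. The *minimax radius* $r_n$ is the infimum of the numbers $r$ for which some estimate $T$ satisfies
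$$\sup_t P_{t,n}\{d(T,t)\ge r\}\le 1/8 .$$

Subsets $A_1,\dots,A_M$ of $\Theta$ are *$s$-separated* if $d(t,u)\ge s$ whenever $t\in A_i$, $u\in A_{i'}$ and $i\ne i'$. Let $N(s)$ be the largest possible number of nonempty $s$-separated sets. We say that $m$ observations *resolve* $s>0$ if every finite $s$-separated family admits a test which selects $i$ with $P_{t,m}$-probability at least $7/8$, for all $i$ and all $t\in A_i$. Let $s_m$ be the infimum of the numbers resolved by $m$ observations.

**Lemma 1.** *If $r>r_m$, then $m$ observations resolve $2r$. Hence $s_m\le 2r_m$.*

Proof. The estimate $T$ can be at distance less than $r$ from at most one member of a $2r$-separated family. Select that member if it exists.

**Lemma 2.** *In a dominated experiment, let $A_1,\dots,A_M$ be disjoint. Suppose that each finitely supported prior on their union admits a test with average error at most $\varepsilon$. Then one test has error at most $\varepsilon$ at every point of the union.*

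Proof. The tests form a convex, weak\* compact subset of $(L_\infty)^M$. The error at each $t$ is a continuous affine function on this set, so the minimax theorem applies.

Consider the following two conditions. They are to hold for all finitely supported probability measures $\nu_1,\dots,\nu_M$ whose supports are $s$-separated.

(i) $\rho(P_{\nu_1,m},P_{\nu_2,m})\le 2/3$.

(ii) If $U$ is uniform on $\{1,\dots,M\}$ and $X$ has distribution $P_{\nu_U,m}$ given $U$, then the mutual information satisfies $I(U;X)\ge\frac12\log M-1$.

A violation of either is the starting point of a classical lower bound.

**Proposition 1.** *If $m$ observations resolve $s$, then* (i) *and* (ii) *hold. Conversely, suppose that they hold, that the family is dominated, and that $\log_2N(s)\le H$ with $H\ge1$. Then $m(\lceil2\log H\rceil+250)$ observations resolve $s$.*

Proof. A test with both errors at most $1/8$ forces $\rho\le\sqrt7/4<2/3$. Fano's inequality gives $I(U;X)\ge\frac78\log M-\log2$. This proves the first statement.

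For the converse, take a finitely supported prior on the union of an $s$-separated family. Let $U$ be the index of the set containing $t$, and number the sets so that their probabilities $\pi_i$ decrease. Write $\operatorname{Ent}$ for Shannon entropy.

Draw $V$ uniformly from $(0,\pi_U)$ and let $M$ be the number of indices with $\pi_i>V$. Given $M$, the index $U$ is uniform on $\{1,\dots,M\}$. Since $\sum i^{-5/4}\le5$,
$$\operatorname{Ent}(U)\le\tfrac54E\log U+\log5\le\tfrac54E\log M+\log5 .$$
Let $X$ be a block of $m$ observations. It is independent of $M$ given $U$, so (ii) yields
$$I(U;X)\ge I(U;X\mid M)\ge\tfrac12E\log M-1\ge\tfrac25\operatorname{Ent}(U)-2 .$$
Thus $\operatorname{Ent}(U\mid X)\le\frac35\operatorname{Ent}(U)+2$. The same inequality applies to each successive posterior distribution. After $\lceil2\log H\rceil$ blocks the conditional entropy of $U$ is at most $6$.

Now list the indices whose posterior probability $\pi_i'$ is at least $e^{-96}$. By Markov's inequality the list misses $U$ with probability at most $1/16$. Take $250$ more blocks and select the most probable index in the list.

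For two different indices, the conditional distributions of these blocks have affinity at most $(2/3)^{250}$. Indeed, given the preceding blocks, the two distributions of the next block are mixtures to which (i) applies. This is the argument of Proposition 1 of [2]. The conditional probability that $U$ is listed but not selected is therefore at most
$$\Big(\sum_{\text{list}}\sqrt{\pi_i'}\Big)^2(2/3)^{250}\le e^{96}(2/3)^{250}<1/16 .$$
Lemma 2 completes the proof.

Say that a family has *information radius at most $D$* if the Kullback–Leibler divergences of the $p_t$ from some fixed probability measure are all at most $D$. Then $I(U;X)\le mD$ in (ii). Applying this to point masses gives the following.

**Corollary.** *If the information radius is at most $D$ and $m$ observations resolve $s$, then $\log_2N(s)\le3(mD+1)$.*

**III. Inequalities on random weights.** Throughout this section, assume that $m$ observations resolve $s$ and that $\log_2N(s)\le H$ with $H\ge1$.

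The difficulty is that a separated family of small sets usually misses nearly all of $\Theta$, and its test may then return anything. We shall average the answers of many such tests, and follow the logarithm of the weight that falls near the true parameter.

Let $Z$ be a set of $N(s)$ points at mutual distances at least $s$. For $i\ge0$ put
$$B_i=B_i(t)=\{z\in Z:\ d(z,t)<(i+1)s\}.$$
These sets are nonempty because $Z$ is maximal. A *weight* is a probability measure on $Z$ which charges every point. A *block* consists of $m$ new observations.

**Lemma 3.** *Fix $i\ge0$. From a weight $w$ and a block $x$ one can construct a weight $w^+\ge w/2$ such that, for every $t$,*
$$P_{t,m}\Big\{w^+(B_i)\ge\frac{w(B_i)}{4\,w(B_{i+1})}\Big\}\ge\frac34 .$$

Proof. Let $\omega$ be a linear ordering of $Z$, and let $z_\omega(t)$ be the first point of $B_{i+1}(t)$. Call $t$ *retained* if $z_\omega(t)\in B_i(t)$. Let $A_z^\omega$ be the set of retained $t$ for which $z_\omega(t)=z$.

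These sets are $s$-separated. Indeed, let $t\in A_z^\omega$ and $u\in A_{z'}^\omega$, where $z$ precedes $z'$. Then $z\notin B_{i+1}(u)$, so
$$d(t,u)\ge d(u,z)-d(t,z)>(i+2)s-(i+1)s=s .$$
For each of the finitely many orderings, choose a test for this family. Let $\varphi_\omega(z\mid x)$ be the probability that it selects $z$.

Now order $Z$ at random, by first appearance in an infinite sample from $w$. The first point of a subset $B$ is $z\in B$ with probability $w(z)/w(B)$. Hence $t$ is retained with probability $c=w(B_i)/w(B_{i+1})$. Put
$$v(z)=E_\omega\,\varphi_\omega(z\mid x),\qquad w^+=\tfrac12(w+v).$$
This is a measurable function of $(w,x)$ which does not involve $t$.

For a given $t$, let
$$Y(x)=E_\omega\big[1\{t\text{ is retained}\}\,\varphi_\omega(z_\omega(t)\mid x)\big].$$
Then $Y\le v(B_i)$ and $0\le Y\le c$. By the choice of the tests, $E_t(c-Y)\le c/8$. Markov's inequality gives $P_{t,m}\{Y<c/2\}\le1/4$, and the lemma follows.

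Thus the weight of $B_i$ increases quickly for as long as the weight of $B_{i+1}$ is small. It cannot exceed one, so the weight of $B_{i+1}$ cannot remain small for long.

**Proposition 2.** *Let $j\ge1$ be an integer and let $K=\lceil4H^{1/j}\rceil$. From $jK$ blocks one can construct a weight $w$ such that, for every $t$,*
$$E_t\big[-\log_2w(B_j)\big]\le13/3 .$$

Proof. Let $w^{(0)}$ be uniform. Given $w^{(i)}$, set $w_0=w^{(i)}$ and apply Lemma 3 with index $i$ to $K$ successive blocks. This produces $w_1,\dots,w_K$. Define
$$w^{(i+1)}=\frac1K\sum_{l=0}^{K-1}w_l .$$

Fix $t$, and put $a_l=-\log_2w_l(B_i)$ and $b_l=-\log_2w_l(B_{i+1})$. These variables are nonnegative and bounded. One always has $a_{l+1}\le a_l+1$. Given the past, one has $a_{l+1}\le a_l+2-b_l$ with probability at least $3/4$. Therefore
$$E_ta_{l+1}\le E_ta_l+2-\tfrac34E_tb_l .$$
Summing over $l$ and using $a_K\ge0$, we obtain
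$$\frac1K\sum_{l=0}^{K-1}E_tb_l\le\frac4{3K}E_ta_0+\frac83 .$$

Let $\alpha_i=E_t[-\log_2w^{(i)}(B_i)]$. The convexity of $-\log_2$ gives
$$\alpha_{i+1}\le\tfrac13H^{-1/j}\alpha_i+\tfrac83 .$$
Since $\alpha_0\le H$, it follows that $\alpha_j\le3^{-j}+\frac83\cdot\frac32\le\frac{13}3$.

**Proposition 3.** *From $jK+70$ blocks one can construct an estimate $T$ with values in $Z$ such that $d(T,t)<(j+2)s$ with probability at least $3/4$, for every $t$.*

Proof. Construct $w$ as in Proposition 2. For each $z\in Z$, the sets
$$\{t:\ d(t,z)<(j+1)s\}\quad\text{and}\quad\{t:\ d(t,z)\ge(j+2)s\}$$
are $s$-separated. Apply a test between them to each of the $70$ remaining blocks, and accept $z$ if the first set wins a majority. On either set, the probability of error is at most $(7/16)^{35}<\eta=2^{-40}$. Draw $T$ from $w$ conditioned on the accepted points, or arbitrarily if there are none.

Condition on $w$ and put $W=w(B_j)$. The rejected weight in $B_j$ has expectation at most $\eta W$. Hence the accepted weight is at least $W/2$, except with probability at most $2\eta$. The accepted weight outside $B_{j+1}$ has expectation at most $\eta$. Therefore
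$$P_t\{T\notin B_{j+1}\mid w\}\le2\eta+2\eta/W\le4\eta/W .$$
This is at most $1/8$ when $W\ge2^{-35}$. By Proposition 2, $P_t\{W<2^{-35}\}\le13/105<1/8$.

**IV. Estimates and posterior probabilities.** Whenever a general prior $\mu$ is mentioned, we assume that $\Theta$ is a standard Borel space, that $d$ is Borel measurable and separable, and that the maps $t\mapsto p_t(A)$ are measurable. Let $F_{x,n}$ be any version of the posterior distribution, and put
$$e_n(t,r)=\int F_{x,n}\{u:\ d(u,t)\ge r\}\,P_{t,n}(dx).$$
Let $\gamma=\sqrt3/2$, and let $[\,\cdot\,]$ denote the integer part.

**Theorem 1.** *Assume that $m$ observations resolve $s$ and that $\log_2N(s)\le H$ with $H\ge1$. For an integer $j\ge1$ put*
$$R=3(j+2)s,\qquad L=j\lceil4H^{1/j}\rceil+70 .$$
*Then for every $n$ there is an estimate $T$ such that*
$$\sup_tP_{t,n}\{d(T,t)\ge R\}\le\gamma^{[n/(mL)]}. \tag{1}$$
*For every prior $\mu$,*
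$$\int e_n(t,2R)\,\mu(dt)\le2\gamma^{[n/(mL)]}. \tag{2}$$
*If $\mu(V)>0$, and if $d(t,t_0)\le R$ and $h(p_t,p_{t_0})\le\eta$ for all $t\in V$, then*
$$e_n(t_0,3R)\le\eta\sqrt n+2\gamma^{[n/(mL)]}/\mu(V). \tag{3}$$

The choice $j=\lceil\log_22H\rceil$ gives $L\le8j+70$, and hence the factors $\log\log N$ of the introduction. A fixed $j$ gives a constant factor in the radius, at the cost of a factor of order $H^{1/j}$ in the sample size.

Proof. Let $k=[n/(mL)]$. We may assume $k\ge1$. Proposition 3 gives $k$ independent estimates, each at distance less than $R/3$ from $t$ with probability at least $3/4$. Except with probability at most $\gamma^k$, more than half of them are that close.

Use the standard metric median: let $T$ be the first of these estimates which is at distance less than $2R/3$ from more than half of them, or an arbitrary point of $Z$ if there is none. On the event just described such an estimate exists. The two majorities intersect, so $d(T,t)<R$. This proves (1).

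Next draw $t$ from $\mu$, then $x$ from $P_{t,n}$, then $u$ from $F_{x,n}$. The pairs $(t,x)$ and $(u,x)$ have the same distribution. If $d(u,t)\ge2R$, then $d(T,t)\ge R$ or $d(T,u)\ge R$. This proves (2). This passage from estimates to posteriors is known; compare [14].

Finally we use LeCam's device from [2]. For $t\in V$, the expectations under $P_{t,n}$ and $P_{t_0,n}$ of a function with values in $[0,1]$ differ by at most $h(P_{t,n},P_{t_0,n})\le\eta\sqrt n$. Thus $e_n(t_0,3R)\le\eta\sqrt n+e_n(t,2R)$. Averaging over $V$ gives (3).

Remark 1. Resolution is also necessary for bounds of type (2). Suppose that the family is dominated and that $\int e_n(t,r)\,\mu(dt)\le1/8$ for every finitely supported prior. For a prior carried by an $r$-separated family, a draw from the posterior falls in the wrong set with probability at most $1/8$. By Lemma 2, $n$ observations resolve $r$.

**Corollary 1.** *Assume that $\log N(s)=O(s^{-A})$ as $s\to0$, for some $A$. If $s_n=O(n^{-\beta})$ with $\beta>0$, then*
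$$r_n=O\big(n^{-\beta}(\log n)^{1+\beta}\big).$$
*Moreover there is a constant $C$ such that, for every prior $\mu$ and $\mu$-almost every $t$, almost surely*
$$F_{x,n}\{u:\ d(u,t)\ge Cn^{-\beta}(\log n)^{1+2\beta}\}\to0 .$$
*If the family is also dominated, the supremum of the $\beta$ for which $r_n=O(n^{-\beta})$ equals the supremum of the $\beta$ for which* (i) *and* (ii) *hold with $s=O(m^{-\beta})$, as soon as either supremum is positive.*

Proof. Take $s$ to be a large multiple of $m^{-\beta}$, so that $H$ is at most a power of $m$. With $j=\lceil\log_22H\rceil$, both $j$ and $L$ are $O(\log m)$. Given $k$, one can therefore choose $m$ of order $n/(k\log n)$ with $n\ge kmL$. Then
$$R=O\big((k\log n/n)^\beta\log n\big).$$
The first statement follows from (1) with $k=16$, since $\gamma^{16}<1/8$. For the second take $k=\lceil20\log n\rceil$, which makes the bounds in (2) summable. The third follows from the first, Lemma 1 and Proposition 1.

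**V. Comparison of two families.** For finitely supported probability measures $\mu,\nu$ on $\Theta$, define
$$\Delta_p(\mu,\nu)=h(p_\mu,p_\nu).$$
For *Gaussian families* we use a different convention. In such a family one observation is $f_t+\xi$, where $f_t$ lies in a separable Hilbert space and $\xi$ is standard white noise. The family is dominated, and we put
$$\Delta(\mu,\nu)=\tfrac12\Big\|\int f_t\,(\mu-\nu)(dt)\Big\| .$$
Let $\{p_t\}$ and $\{q_t\}$ be two families, each of either kind. They have the same $\Theta$ but possibly unrelated sample spaces. Our assumption is the following.

(A) *There is a $\kappa\ge1$ such that $\Delta_q^2(\mu,\nu)\le\kappa\,\Delta_p^2(\mu,\nu)$ for all finitely supported $\mu$ and $\nu$.*

Let $\mathcal E_\tau$ be the experiment which takes a Poisson number, with mean $\tau$, of observations from $p_t$. For a Gaussian family let it consist instead of observing $\sqrt\tau f_t+\xi$. In both cases the product of $\mathcal E_\tau$ and $\mathcal E_\sigma$ is equivalent to $\mathcal E_{\tau+\sigma}$, by sufficiency. Define $\mathcal F_\tau$ in the same way from $q_t$. For a real function $\psi$ on $\Theta$, let $v(\mathcal E;\mu,\psi)$ be its expected posterior variance in the experiment $\mathcal E$ under the prior $\mu$.

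The next proposition is a continuous time form of a known fact: the "less noisy" order of Körner and Marton [15] is preserved by products. See [16], and [17] for the quadratic form of that order.

**Proposition 4.** *Under* (A), *one has $v(\mathcal E_{\kappa\tau};\mu,\psi)\le v(\mathcal F_\tau;\mu,\psi)$ for all $\tau$, all $\psi$ and all finitely supported $\mu$.*

Proof. Fix $\psi$ and a finite set $S\subset\Theta$. For $\mu$ carried by $S$, put $\bar\psi=\psi-\int\psi\,d\mu$ and
$$\Gamma_p(\mu)=\lim_{\varepsilon\to0}4\varepsilon^{-2}\Delta_p^2\big(\mu,(1+\varepsilon\bar\psi)\mu\big).$$
Assumption (A) gives $\Gamma_q\le\kappa\Gamma_p$. We claim that, as $\tau\to0$ and uniformly over priors on $S$,
$$v(\mathcal E_\tau;\mu,\psi)=\operatorname{Var}_\mu\psi-\tau\Gamma_p(\mu)+O(\tau^{3/2}). \tag{4}$$

In the Poisson case, expanding the square root shows that $\Gamma_p(\mu)=\int E(\bar\psi\mid x)^2\,p_\mu(dx)$. This is the variance removed by one observation. Two or more observations occur with probability $O(\tau^2)$, so (4) holds.

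In the Gaussian case, $\Gamma_p(\mu)=\|\int\bar\psi f_t\,d\mu\|^2$. We may project on the span of the $f_t$, $t\in S$. The likelihood ratios against pure noise are
$$\Lambda_t=\exp\{\sqrt\tau\langle f_t,\xi\rangle-\tau\|f_t\|^2/2\},$$
and the variance removed is $E\big[(\int\bar\psi\Lambda\,d\mu)^2/\int\Lambda\,d\mu\big]$. With constants depending only on $S$,
$$\Lambda_t=1+\sqrt\tau\langle f_t,\xi\rangle+O(\tau e^{c\|\xi\|}),\qquad\Big(\int\Lambda\,d\mu\Big)^{-1}=1+O(\sqrt\tau e^{c\|\xi\|}).$$
Substitution gives (4). The same expansion holds for $\mathcal F_\tau$ with $\Gamma_q$.

Now write $\mathcal F_\tau$ as a product of $k$ copies of $\mathcal F_{\tau/k}$, and replace these one at a time by copies of $\mathcal E_{\kappa\tau/k}$. At each replacement, condition on the other $k-1$ factors. This only changes the prior into another prior on $S$. By (4), the expected posterior variance increases by at most $O(k^{-3/2})$. Add the $k$ contributions and let $k\to\infty$.

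Posterior variances control losses given by Hilbert norms. Theorem 1 allows us to pass from these to other metrics.

**Theorem 2.** *Let* (A) *hold, let $\{p_t\}$ be dominated, and put $m'=\lceil32\kappa m\rceil$. Whatever is resolved by $m$ observations from $q_t$ is resolved by $m'$ observations from $p_t$.*

*Further, let $r>0$ and $H\ge1$. Assume either that $\log_2N(2r)\le H$, or that $\{q_t\}$ has information radius at most $D$ and $H=3(mD+1)$. Take $j$ and $L$ as in Theorem 1, and let superscripts indicate the family.*

(a) *If $r_m^q<r$, then for every $n$ some estimate satisfies*
$$\sup_tP_{t,n}\{d(T,t)\ge6(j+2)r\}\le\gamma^{[n/(m'L)]} .$$

(b) *For every prior $\mu$ and every $n$,*
$$\int e_n^p\big(t,12(j+2)r\big)\,\mu(dt)\le16\int e_m^q(t,r)\,\mu(dt)+2\gamma^{[n/(m'L)]} .$$

Proof. Let $A_1,\dots,A_M$ be a separated family which admits a test with error at most $1/8$ from $m$ observations of $q_t$. The majority of three such tests has error at most $3/64$. A Poisson variable with mean $16m$ is less than $3m$ with probability below $0.01$. Hence $\mathcal F_{16m}$ admits a test with error at most $0.057$.

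Regard this test as an estimate of the vector $(1_{A_1},\dots,1_{A_M})$. Its quadratic risk is at most $0.114$. Take a finitely supported prior on the union, and let $\pi_i$ be the posterior probability of $A_i$ in $\mathcal E_{16\kappa m}$. Applying Proposition 4 to each indicator gives
$$E\big(1-\max_i\pi_i\big)\le E\Big(1-\sum_i\pi_i^2\Big)\le0.114 .$$
By Lemma 2, one test in $\mathcal E_{16\kappa m}$ has error at most $0.114$ throughout the union. The Poisson sample size exceeds $m'$ with probability at most $(e/4)^{16}<0.01$. So $m'$ observations give error less than $1/8$. For a Gaussian family the corresponding Poisson correction is absent. This proves the first assertion.

Part (a) now follows from Lemma 1 and Theorem 1 with $s=2r$. Under the assumption on the information radius, the bound on $N(2r)$ comes from the corollary of Proposition 1.

For (b), let $\eta=\int e_m^q(t,r)\,\mu(dt)$ and $\Theta_0=\{t:\ e_m^q(t,r)\le1/8\}$. Then $\mu(\Theta_0)\ge1-8\eta$, and we may assume that $\Theta_0$ is not empty. Use a draw from the posterior as the estimate in the proof of Lemma 1. This shows that $m$ observations from $q_t$ resolve $2r$ on $\Theta_0$.

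The argument for (a), applied to $\Theta_0$, gives an estimate with
$$\int P_{t,n}\{d(T,t)\ge6(j+2)r\}\,\mu(dt)\le8\eta+\gamma^{[n/(m'L)]} .$$
Conclude as in the proof of (2).

**Corollary 2.** *Let $\lambda$ be a probability measure with $L_2(\lambda)$ separable. Let $\Theta$ be any set of probability densities $f$ with $0<c_1\le f\le c_2$, and let $d$ be any pseudo-metric on $\Theta$. Let $r_n$ be the minimax radius for a sample of size $n$ from $f$. Let $r_n^*$ be the minimax radius for the observation $f+n^{-1/2}\xi$, where $\xi$ is white noise on $L_2(\lambda)$. There is a constant $C$, depending only on $c_1$ and $c_2$, such that*
$$r_n\le6(j+2)\,r_m^*\qquad\text{and}\qquad r_n^*\le6(j+2)\,r_m$$
*for all positive integers $m,j$ and all $n\ge Cj\,m^{1+1/j}$.*

The choice $j=\lceil\log2m\rceil$ gives the logarithmic factors announced in the introduction. Theorem 2(b) likewise compares the two posterior distributions, in both directions, on the average over any common prior.

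Proof. Mixtures $f,g$ of elements of $\Theta$ satisfy the same bounds, so
$$\frac{\|f-g\|^2}{4c_2}\le h^2(f,g)\le\frac{\|f-g\|^2}{4c_1}.$$
Thus (A) holds with $\kappa=c_2$ in one direction and with $\kappa=1/c_1$ in the other. The information radii are at most $\log c_2$ for sampling and $c_2/2$ for white noise. Apply Theorem 2(a) with $n\ge16m'L$, noting that $L\le75jH^{1/j}$.

Assumption (A) does not require bounded likelihood ratios, as the next statement illustrates.

**Corollary 3.** *Let $G$ be any subset of the Euclidean unit ball of $\mathbb R^k$, with any pseudo-metric $d$. Let $r$ exceed the minimax radius for $m$ observations from the normal distribution with mean $f\in G$ and identity covariance. There is an absolute constant $C$ such that, for $j\ge1$ and $n\ge Cj\,m^{1+1/j}$, one estimate based on $n$ observations satisfies*
$$P\{d(T,f)\ge6(j+2)r\}\le1/8$$
*under every distribution with mean $f\in G$ and covariance at most the identity.*

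Proof. Let $\Theta$ be the set of these distributions, with the pseudo-metric induced by their means. Add independent standard normal noise to each observation. This gives a dominated family $\{p_t\}$. Every mixture of its members has second moment at most $3$ in each unit direction $y$. By the Cauchy–Schwarz inequality,
$$\Big|\int\langle x,y\rangle\,(p_\mu-p_\nu)(dx)\Big|^2\le12\,h^2(p_\mu,p_\nu).$$
So (A) holds with $\kappa=3$ for the Gaussian family $\{q_t\}$ with the same means. That family has information radius at most $1/2$. Apply Theorem 2(a).

For estimation of the mean itself in a norm, bounds without logarithmic factors are known [18], [19]. Corollary 3 also covers constraints on the mean and nonlinear functions of it, and its constants do not depend on $k$.

Remark 2. Corollary 2 does not extend to arbitrary decision problems. The following example is of the type used in [10]. Divide $[0,1]$ into $k$ pairs of equal cells, and let $f$ equal $7/4$ on one cell of each pair and $1/4$ on the other. The problem is to name a cell where $f=7/4$. One observation from $f$ succeeds with probability $7/8$.

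In white noise, under the uniform prior, each pair is seen through a normal variable with unit variance and mean $\pm\frac34\sqrt{n/k}$. For fixed $n$, the largest posterior probability of success tends in probability to $1/2$ as $k\to\infty$. Thus no sample size independent of $k$ is sufficient.

Remark 3. Inequality (2) and Theorem 2(b) are averages over the prior. For a specified parameter value we have proved only (3), which needs prior mass very near that value. The estimates of Section III are not meant for computation. We do not know whether $R/s$ and $L$ in Theorem 1 can both be replaced by absolute constants.
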